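# THE SHARP CONTRACTION FACTOR OF THE CHEBYSHEV–SUPER-HALLEY CONTINUATION METHOD FOR POSITIVE EQUATIONS

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the continuation method joining Chebyshev's method ($\alpha=0$) to the super-Halley method ($\alpha=1$) on integral equations of mixed type. The kernels and the free term are continuous and nonnegative, and the nonlinearities are powers with exponents at least $2$. Started at zero or at the free term, the method converges for every $\alpha\in[0,1]$ whenever a nonnegative solution exists. No smallness condition is needed, and the limit $x^*$ may be singular. Suppose that each exponent equals $2$ or is at least $2+p$, where $0<p\le1$. Then every step multiplies the error by at most
$$\max\Big\{\frac1{2+p},\ \frac38-\frac\alpha4\Big(\frac{1+p}{2+p}\Big)^2\Big\}$$
in any sup-norm weighted by a function $\phi\ge0$ with $F'(x^*)\phi\ge0$. We prove this for a class of positive operators that includes finite systems, and in this class the constant is best possible for all $\alpha$ and $p$. We also determine which $\alpha$ are optimal in these norms among all methods that use $F,F',F''$ at one point per step and stay between $0$ and $x^*$.

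*Mathematics Subject Classification.* 65J15, 47H07, 45G10.

*Key words and phrases.* Continuation method, Hammerstein equation, monotone convergence, turning point, sharp error bounds.

### 1. Introduction

Let $F$ be a twice Fréchet differentiable operator on a Banach space. Two classical third order iterations for
$$F(x)=0\tag{1}$$
are Chebyshev's method $J_0$ and the super-Halley method $J_1$. The continuation method $J_\alpha=(1-\alpha)J_0+\alpha J_1$ was studied by Ezquerro, Gutiérrez and Hernández [5, 6]. Prashanth and Gupta [13] proved its semilocal convergence under the $\omega$-continuity condition on $F''$ used in [7]. Their theorem requires, among other things, $a_0=M\beta\eta\le0.380778$, where $M$, $\beta$ and $\eta$ bound $F''$, $F'(x_0)^{-1}$ and the first Newton step. Their motivation is an equation of the following kind.

*Example.* Consider the integral equation of mixed type [9] given by
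$$F(x)(s)=x(s)-f(s)-\sum_{i=1}^m\int_a^bk_i(s,t)\,x(t)^{\nu_i}\,dt,\tag{2}$$
with continuous $f\ge0$, continuous $k_i\ge0$ and exponents $\nu_i\ge2$. The first test problem of [13] has exponents $2+p$ and $3$.

A bound on $a_0$ covers only part of the data for which (2) is solvable. We ask for which data the continuation method actually solves (2), how fast it does so away from the solution, and which $\alpha$ is best.

The closest earlier results concern Newton's method. Vandergraft [14] proved monotone convergence for convex operators, and Etessami and Yannakakis [4] proved it for polynomial systems with nonnegative coefficients. For such systems Esparza, Kiefer and Luttenberger [3] showed that a Newton step halves the error measured against a "cone vector". Our weights are their cone vectors, and inequality (12) below is their estimate in our setting. For third order methods, global convergence theorems on the real line appear in [1, 12], and Argyros [2] applied order arguments to a Chebyshev-type method. Guo [10] proved monotone convergence of Chebyshev's method for M-matrix Riccati equations. These are quadratic, and for quadratic operators $J_0$ and $J_1$ reduce to two Newton steps, with a frozen and an updated derivative respectively. No such reduction holds for (2).

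We show that solvability alone implies convergence for (2), and that the iterates increase with both $n$ and $\alpha$. Our main result replaces Newton's factor $1/2$ by
$$q(\alpha,p)=\max\Big\{\frac1{2+p},\ \frac38-\frac\alpha4\Big(\frac{1+p}{2+p}\Big)^2\Big\}\tag{3}$$
when no exponent lies in $(2,2+p)$. The estimate also holds, with $p=1$, for strongly connected nonlinear polynomial systems with nonnegative coefficients and a positive least solution.

Section 2 gives the assumptions and the recurrence relations. Section 3 proves convergence and the error bound, and Section 3.1 proves that they are sharp. Section 4 returns to the two examples of [13]. Section 5 concludes.

### 2. Recurrence relations

Let $T$ be a compact metric space and let $X=C(T)$ be the real continuous functions with the sup-norm. A finite $T$ gives a system of equations. Inequalities in $X$ are pointwise, $z>0$ means that $z$ is positive everywhere, and $z_+=\max(z,0)$. A linear or bilinear map is $\ge0$ if it sends nonnegative arguments to nonnegative functions. We write $\rho$ for the spectral radius and use three standard facts about bounded linear operators $A,A'\ge0$.

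* **(P1)** If $A\le A'$, then $\rho(A)\le\rho(A')$. Moreover, $\rho(A)<1$ if and only if $z-Az>0$ for some $z>0$, and then $(I-A)^{-1}\ge I$.
* **(P2)** Let $\rho(A)<1$. Then $\rho(A+A')<1$ if and only if $\rho((I-A)^{-1}A')<1$. Indeed, either condition gives a solution $z\ge1$ of $z=Az+A'z+1$, and (P1) then gives the other.
* **(P3)** If $A$ is compact and $\rho(A)>0$, then $\rho(A)$ is an eigenvalue of $A$ with a nonnegative eigenfunction, and of $A^*$ with a positive eigenmeasure (Krein–Rutman [11]).

Write $F(x)=x-N(x)$. We always assume C1 and C2 below. Condition C3 is needed only for the error bounds.

* **C1.** $N:X\to X$ is twice continuously differentiable and maps bounded sets to relatively compact sets.
* **C2.** $N(0)$, $N'(0)$ and $N''(0)$ are $\ge0$, and $N''(x)\le N''(x')$ whenever $0\le x\le x'$.
* **C3.** For some $p\in(0,1]$, all $x,h\ge0$ and all $t\in[0,1]$,
$$N''(x+th)-N''(x)\le t^p\,\big(N''(x+h)-N''(x)\big).$$

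Condition C3 is an order version of the condition $\omega(tr)\le t^p\omega(r)$ in [7, 13].

By C2, $N$, $N'$ and $N''$ are nonnegative and increasing on $\{x\ge0\}$. Also, for $x,h\ge0$,
$$N(x+h)\ge N(x)+N'(x)h+\tfrac12N''(x)(h,h),\qquad N'(x+h)\ge N'(x)+N''(x)(h,\cdot).\tag{4}$$
If $N(\bar x)\le\bar x$ for some $\bar x\ge0$, then the sequence $N^n(0)$ increases and stays below $\bar x$. By C1 it converges in norm, and its limit $x^*$ is the least nonnegative solution of (1). In this case we call (1) *solvable*. We treat solvable equations of three types.

* **(A)** $N(x)=f+\sum_{i=1}^mK_i\,l_i(x)$, where $f\ge0$ and the $K_i\ge0$ are compact linear operators. Each $l_i\in C^2(\mathbf R)$ has $l_i(0),l_i'(0)\ge0$, and $l_i''$ is positive and nondecreasing on $(0,\infty)$.
* **(B)** $T$ is finite, $N$ is a non-affine polynomial map with nonnegative coefficients, the matrix $N'(1)$ is irreducible, and $x^*>0$.
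* **(C)** $N$ satisfies C1 and C2, and $\rho(N'(x^*))<1$.

Types (A) and (B) satisfy C1 and C2, and type (B) satisfies C3 with $p=1$. Equation (2) is of type (A) with $l_i(z)=|z|^{\nu_i}$. It satisfies C3 if each $\nu_i$ equals $2$ or is at least $2+p$. Indeed, for numbers $a,b\ge0$ and $\gamma>0$,
$$(a+tb)^\gamma-a^\gamma\le t^{\min(\gamma,1)}\big((a+b)^\gamma-a^\gamma\big).$$
For $\gamma\ge1$ this is convexity. For $\gamma<1$, concavity bounds the left side by $(ta+tb)^\gamma-(ta)^\gamma$.

Call $x$ *admissible* if
$$0\le x\le x^*,\qquad x\le N(x),\qquad\rho(N'(x))<1.$$
For such $x$ put
$$\Gamma=F'(x)^{-1},\quad B=\Gamma N''(x),\quad v=-\Gamma F(x),\quad y=x+v,\quad e=x^*-x,\quad u=x^*-y.$$
Then $\Gamma,B,v,e\ge0$ and $e=u+v$. The operator $L_F(x)=\Gamma F''(x)\Gamma F(x)$ equals $L=B(v,\cdot)\ge0$. The continuation method is $x_{\alpha,n+1}=J_\alpha(x_{\alpha,n})$, where
$$J_\alpha(x)=y+\tfrac12L\big[I+\alpha L(I-L)^{-1}\big]v.\tag{5}$$

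Put
$$D_t=N''(x+te)-N''(x),\qquad R=\Gamma\int_0^1(1-t)D_t(e,e)\,dt\ge0.$$
Taylor's formula for $x^*=N(x+e)$ gives
$$u=\tfrac12B(e,e)+R\ge0.\tag{6}$$
Since $y=N(x)+N'(x)v$, we also have $N(x)\le y\le N(y)$.

Now suppose that $\rho(L)<1$, and put $w=\frac12(I-L)^{-1}B(v,v)\ge0$. Then
$$J_\alpha(x)=y+w_\alpha,\qquad w_\alpha=\tfrac12B(v,v)+\alpha B(v,w),\qquad w_1=w.\tag{7}$$
Substituting $e=u+v$ in (6) and subtracting the equation for $w$ gives
$$(I-L)\big(x^*-J_1(x)\big)=\tfrac12B(u,u)+R.\tag{8}$$

### 3. Convergence analysis

We need three lemmas. The first describes the order properties of a step.

LEMMA 1. *Let $x$ be admissible with $\rho(L_F(x))<1$, and let $0\le\alpha\le\alpha'\le1$. Then:*

(i) *$y\le J_\alpha(x)\le J_{\alpha'}(x)\le x^*$ and $J_\alpha(x)\le N(J_\alpha(x))$;*

(ii) *if $x'\ge x$ is admissible with $\rho(L_F(x'))<1$, then $J_\alpha(x)\le J_\alpha(x')$.*

*Proof.* Write $C=N''(x)$.

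(i) The first chain follows from (7), (8) and (P1). Put $d=v+w_\alpha$. By (7),
$$J_\alpha(x)=N(x)+N'(x)d+\tfrac12C(v,v)+\alpha C(v,w).\tag{9}$$
Since $w_\alpha=(1-\alpha)w_0+\alpha w\ge\alpha w$, the last two terms sum to at most $\frac12C(d,d)$. Now (4) gives $J_\alpha(x)\le N(x+d)$.

(ii) Primes on $v,y,w_j$ refer to $x'$. Put $h=x'-x$. By (4),
$$y'=N(x')+N'(x')v'\ge N(x)+N'(x)(y'-x).$$
Hence $(I-N'(x))(y'-y)\ge0$, and so $g=y'-y\ge0$.

It suffices to treat $\alpha=j\in\{0,1\}$. Put $\tilde w=J_j(x')-y=g+w_j'$. We apply (9) at $x'$, then (4) and C2, and use $h+v'=v+g$:
$$\begin{aligned}(I-N'(x))\tilde w&\ge\tfrac12C(h,h)+C(h,v'+w_j')+\tfrac12C(v',v')+jC(v',w_j')\\&\ge\tfrac12C(v+g,v+g)+jC(v+g,w_j')\\&\ge\tfrac12C(v,v)+jC(v,\tilde w).\end{aligned}$$
Applying $\Gamma$ and then $(I-jL)^{-1}$ gives $\tilde w\ge w_j$. $\square$

The next lemma shows that the inverses in (5) always exist.

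LEMMA 2. *Let (1) be solvable and of type* (A), (B) *or* (C), *and let $x$ be admissible. Then $\rho(L)<1$, and $y$ and all $J_\alpha(x)$, $\alpha\in[0,1]$, are admissible. For type* (A), *$\rho(L)\le1/2$.*

*Proof.* By Lemma 1 and (P1), it is enough to prove first $\rho(L)<1$ and then $\rho(N'(\hat x))<1$, where $\hat x=J_1(x)$. By (4) and (P2), the first inequality holds whenever $\rho(N'(y))<1$. This settles type (C).

*Type* (B). Let $0\le z\le x^*$, $z\le N(z)$ and $z\ne x^*$. We claim that $x^*-z>0$ and that $z$ is admissible.

If $z_i=x_i^*$, then $N_i(z)=N_i(x^*)$. Since $x^*>0$, this forces $z_j=x_j^*$ for every variable occurring in $N_i$, and irreducibility gives $z=x^*$. Thus $x^*-z>0$. The matrix $A=\int_0^1N'(z+t(x^*-z))\,dt$ is irreducible and satisfies $A(x^*-z)\le x^*-z$, so $\rho(A)\le1$. We have $N'(z)\le A$, and $N'(z)\ne A$ because $N$ is not affine. The Perron–Frobenius theorem gives $\rho(N'(z))<1$, proving the claim.

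If $x=x^*$, the equation is of type (C). Otherwise $e>0$, and $u\ne0$ because $N$ is not affine. The claim applied to $y$ gives $u>0$ and $\rho(L)<1$. As $e$ is bounded by a multiple of $u$, (6) shows that the right side of (8) is nonzero. So $\hat x\ne x^*$, and the claim applies to $\hat x$.

*Type* (A). Given a positive measure $\psi$, define the positive measures $m_i=K_i^*\Gamma^*\psi$ and $m=\sum_il_i''(x)m_i$. Then $\psi(B(a,b))=\int ab\,dm$.

Suppose that $\lambda=\rho(L)>0$, and take $\psi\neq0$ from (P3) with $L^*\psi=\lambda\psi$. Then $\lambda\psi=vm$, and (6) yields
$$\frac\lambda2\int e^2dm\le\lambda\psi(u)=\int uv\,dm\le\frac14\int e^2dm.$$
The last integral is positive, because $vm\ne0$ and $0\le v\le e$. Hence $\lambda\le1/2$.

Next put $P=\Gamma(N'(\hat x)-N'(x))$. By (P2) we must show that $\rho(P)<1$. Suppose that $\lambda=\rho(P)\ge1$, and now take $\psi\ne0$ from (P3) with $P^*\psi=\lambda\psi$. Thus
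$$\lambda\psi=\sum_i\big(l_i'(\hat x)-l_i'(x)\big)m_i.\tag{10}$$
Put $\hat e=x^*-\hat x\ge0$. From $\hat x\le N(\hat x)$ we get
$$(I-P)\hat e\ge\Gamma\big[N(x^*)-N(\hat x)-N'(\hat x)\hat e\big].$$
Applying $\psi$ gives
$$0\ge\sum_i\int\big[l_i(x^*)-l_i(\hat x)-l_i'(\hat x)\hat e\big]dm_i.$$
By strict convexity, $\hat e=0$ almost everywhere for each $m_i$. So $\psi(\hat e)=0$ by (10). By (8), $\hat e\ge R+\frac12B(u,u)$, and therefore
$$\psi(R)=0,\qquad\int u^2dm=0.$$
The first equality says that $l_i''$ is constant on $[x(s),x^*(s)]$ for $m_i$-almost every $s$. Hence (10) becomes $\lambda\psi=(\hat x-x)m$. The second equality now gives $\psi(u)=0$, and then (6) gives $\int e^2dm=0$. Since $0\le\hat x-x\le e$, we conclude that $\psi=0$, a contradiction. $\square$

The error bound rests on the following inequality.

LEMMA 3. *Let $B\ge0$ be a bounded symmetric bilinear map on $X$. Let $u,v,\phi\ge0$ satisfy $e=u+v\le\phi$ and $u\le\phi/2$. Let $0<\kappa<1/2$ and put $a=(u-\kappa\phi)_+$. Suppose that $\sigma>0$, $\theta\ge0$, $c\ge1/3$ and*
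$$\min\Big\{\sigma(1-\kappa)^2,\ \frac\sigma4+\theta\Big(\frac12-\kappa\Big)\Big\}\ge1-2c.$$
*Then $B(e,e)\le\sigma B(v,v)+2\theta B(v,a)+2cB(e,\phi)$.*

*Proof.* If a finite sum $\sum_jg_j(s)h_j(t)$ is nonnegative on $T\times T$, then $\sum_jB(g_j,h_j)\ge0$; compare [8]. To see this, approximate each function $g$ uniformly by $\sum_kg(t_k)\chi_k$, where $\{\chi_k\}$ is a partition of unity, and use $B(\chi_k,\chi_l)\ge0$.

So it suffices to prove the symmetrized inequality at each pair of points $s,t$. It is trivial if $\phi(s)\phi(t)=0$. Otherwise divide all values at $s$ by $\phi(s)$ and all values at $t$ by $\phi(t)$, and mark the latter with primes. We must show that
$$ee'\le\sigma vv'+\theta(va'+v'a)+c(e+e').$$
For fixed $u,u'\in[0,1/2]$, both sides are affine in each of $v\in[0,1-u]$ and $v'\in[0,1-u']$. It is enough to check the corners.

If $v=0$, then $e\le1/2$ and $e'\le1$, so $ee'\le(e+e')/3$. The case $v'=0$ is the same.

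In the remaining corner $e=e'=1$ and $v,v'\in[1/2,1]$. Put
$$g(\xi)=\xi\big(\sigma\xi+2\theta(1-\kappa-\xi)_+\big).$$
This function is log-concave on $[1/2,1-\kappa]$ and increasing on $[1-\kappa,1]$. Its minimum on $[1/2,1]$ is therefore taken at $1/2$ or at $1-\kappa$, and by hypothesis it is at least $1-2c$. Hence
$$\sigma vv'+\theta(va'+v'a)=\frac12\Big(\frac{v'}vg(v)+\frac v{v'}g(v')\Big)\ge\sqrt{g(v)g(v')}\ge1-2c.\qquad\square$$

**THEOREM 1.** *Let (1) be solvable and of type* (A), (B) *or* (C), *and let $x_{\alpha,0}=x_0$ be admissible. For every $\alpha\in[0,1]$ the iterates (5) are well defined and admissible, and they converge to $x^*$ in norm. They are nondecreasing in $n$ and in $\alpha$. Moreover, $\rho(N'(x^*))\le1$.*

*For equation (2) one may take $x_0=0$ or $x_0=f$. For type* (B) *one may take $x_0=0$.*

*Proof.* Lemma 2 shows by induction that the iterates exist and are admissible. By Lemma 1(i), $x_{\alpha,n+1}\ge N(x_{\alpha,n})\ge x_{\alpha,n}$. Hence $N^n(0)\le x_{\alpha,n}\le x^*$, which gives convergence.

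If $\alpha\le\alpha'$ and $x_{\alpha,n}\le x_{\alpha',n}$, then Lemma 1 gives
$$J_\alpha(x_{\alpha,n})\le J_\alpha(x_{\alpha',n})\le J_{\alpha'}(x_{\alpha',n}).$$
This proves monotonicity in $\alpha$.

The operator $N'(x^*)$ is compact by C1, and the spectral radius is continuous at compact operators. So $\rho(N'(x^*))=\lim\rho(N'(x_{\alpha,n}))\le1$.

For (2) we have $N'(0)=0$. Thus $0$ is admissible, and by Lemma 2 so is its Newton point $y=f$. For type (B), apply the claim in the proof of Lemma 2 to $z=0$. $\square$

Call $\phi\ge0$ a *weight* if $N'(x^*)\phi\le\phi$, and put
$$\|z\|_\phi=\inf\{c>0:|z|\le c\phi\}\in[0,\infty].$$
If $\rho(N'(x^*))<1$, then $F'(x^*)^{-1}1$ is a strictly positive weight. For type (B) the Perron vector of $N'(x^*)$ is one, even if $x^*$ is singular. The next theorem gives information whenever the error has finite norm for some weight.

**THEOREM 2.** *Assume the hypotheses of Theorem 1 and* C3. *For every weight $\phi$, every $\alpha\in[0,1]$ and every $n\ge0$,*
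$$\|x^*-x_{\alpha,n+1}\|_\phi\le q(\alpha,p)\,\|x^*-x_{\alpha,n}\|_\phi,$$
*where $q(\alpha,p)$ is given by (3).*

*Proof.* Put $x=x_{\alpha,n}$. Positive multiples of weights are weights, so it suffices to show that $e\le\phi$ implies $x^*-J_\alpha(x)\le q\phi$. Put
$$\kappa=\frac1{2+p}\in\Big[\frac13,\frac12\Big),\qquad\mu=(1-\kappa)^2<\frac12,\qquad\tau=\frac{1-2\kappa}\mu.$$
Then $q=\max\{\kappa,\ 3/8-\alpha\mu/4\}$.

*Step 1: the remainder.* By C3, $t^{-p}D_t$ is nondecreasing on $(0,1]$. With $t_0=1-\kappa$ this gives
$$(t_0-t)D_t\le(t_0-t)\,t^p\,t_0^{-p}D_{t_0},\qquad0\le t\le1.$$
The right side has integral zero. Hence $\int_0^1(1-t)D_t\,dt\le\kappa\int_0^1D_t\,dt$. Since $\phi$ is a weight,
$$B(e,\phi)+\Gamma\int_0^1D_t(e,\phi)\,dt=\Gamma\big(N'(x^*)-N'(x)\big)\phi\le\phi.$$
Using $D_t(e,e)\le D_t(e,\phi)$, we obtain
$$0\le R\le\kappa\big(\phi-B(e,\phi)\big).\tag{11}$$
Together with (6) and $\kappa<1/2$, this gives
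$$u\le\phi/2.\tag{12}$$
So Lemma 3 is applicable, with $a=(u-\kappa\phi)_+$.

*Step 2: a lower bound for the super-Halley correction.* We show that
$$\tau w\ge a.\tag{13}$$
Put $z=u-\kappa\phi-\tau w$. Since $w\ge0$, we have $\tau w\ge a-z_+$. From (6), (7) and (11),
$$\begin{aligned}z&\le\tfrac12B(e,e)-\kappa B(e,\phi)-\tfrac\tau2B(v,v)-B(v,\tau w)\\&\le\tfrac12\big[B(e,e)-\tau B(v,v)-2B(v,a)-2\kappa B(e,\phi)\big]+Lz_+.\end{aligned}$$
The triple $(\sigma,\theta,c)=(\tau,1,\kappa)$ satisfies the hypothesis of Lemma 3, because $\tau\mu=1-2\kappa$ and $\tau/4\ge1/2-\kappa$. So the bracket is $\le0$, and $z_+\le Lz_+$. By iteration $z_+\le L^kz_+$, which tends to $0$ because $\rho(L)<1$. Thus $z_+=0$, and (13) follows.

*Step 3: the new error.* By (6), (7), (11), (13) and $\kappa\le q$,
$$\begin{aligned}x^*-J_\alpha(x)&=R+\tfrac12B(e,e)-\tfrac12B(v,v)-\alpha B(v,w)\\&\le q\phi+\tfrac12\Big[B(e,e)-B(v,v)-\frac{2\alpha}\tau B(v,a)-2qB(e,\phi)\Big].\end{aligned}$$
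The triple $(\sigma,\theta,c)=(1,\alpha/\tau,q)$ satisfies the hypothesis of Lemma 3, because
$$\mu\ge1-2\kappa\ge1-2q,\qquad\tfrac14+\tfrac12\alpha\mu\ge1-2q.$$
So the bracket is $\le0$. $\square$

For kernels of bounded ratio the weight can be removed.

COROLLARY 1. *Let (2) be solvable, with each $\nu_i$ equal to $2$ or at least $2+p$. Suppose that $k_i(s,t)\le Hk_i(s',t)$ for some $H\ge1$ and all $i,s,s',t$. Then, for admissible $x_0$ and $\alpha\in[0,1]$,*
$$\|x^*-x_{\alpha,n}\|\le H\,q(\alpha,p)^n\,\|x^*-x_0\|.$$

*Proof.* For $z\ge0$, the function $g=N'(x^*)z$ satisfies $\max g\le H\min g$. If $N'(x^*)=0$, take $\phi=1$. Otherwise $N'(x^*)1>0$, so $0<\rho(N'(x^*))\le1$. The eigenfunction from (P3) is then a weight with $0<\max\phi\le H\min\phi$. Apply Theorem 2. $\square$

#### 3.1. On the optimality of the method

Let $\mathcal H_p$ be the class of solvable finite systems of type (A) that satisfy C3 and $N'(0)=0$. A *lower method* is a deterministic rule with two properties:

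* It starts at $z_0=0$ and chooses $z_{n+1}$ from the data $F(z_j),F'(z_j),F''(z_j)$, $j\le n$.
* Its iterates satisfy $0\le z_n\le x^*$ for every system in $\mathcal H_p$.

Memory and arithmetic are unrestricted. Let $E_n$ be the supremum of $\|x^*-z_n\|_\phi/\|x^*\|_\phi$ over all systems in $\mathcal H_p$ with $x^*\ne0$ and all weights $\phi>0$. By Theorem 1, each $J_\alpha$ with $\alpha\in[0,1]$ is a lower method.

**THEOREM 3.** *Let $0<p\le1$ and $\alpha\in[0,1]$.*

(i) *Every lower method has $E_n\ge(2+p)^{-n}$ for all $n$.*

(ii) *The method $J_\alpha$ has $E_1=q(\alpha,p)$. So the constant in Theorem 2 cannot be decreased.*

(iii) *The method $J_\alpha$ attains the bound in* (i) *for all $n$ if and only if*
$$\alpha\ge\alpha_p:=\frac{(3p-2)(2+p)}{2(1+p)^2}.$$
*This holds for every $\alpha$ when $p\le2/3$, and exactly for $\alpha\ge3/8$ when $p=1$.*

*Proof.* (i) On $T=\{0,\dots,n\}$ consider
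$$x(0)=1,\qquad x(k)=|x(k-1)|^{2+p}\quad(1\le k\le n).$$
Here $x^*=1$, the function $\phi(k)=(2+p)^k$ is a weight, and $\|x^*\|_\phi=1$.

We claim that $z_j(k)=0$ for $k\ge j$. This is true for $j=0$. Suppose it holds up to some $j<n$, and replace equation $j+1$ by $x(j+1)=0$. This changes none of $F,F',F''$ at $z_0,\dots,z_j$, since these points vanish at the coordinate $j$. So the rule produces the same $z_{j+1}$ for both systems. The solution of the new system vanishes for $k\ge j+1$, and hence so does $z_{j+1}$.

Thus $z_n(n)=0$, and $\|x^*-z_n\|_\phi\ge(2+p)^{-n}$.

(ii) With $\kappa$ and $\mu$ as in the proof of Theorem 2, consider
$$\xi_1=1,\qquad\xi_2=1-\kappa+\kappa|\xi_1|^{2+p},\qquad\xi_3=\tfrac12+\tfrac12\xi_2^2,\qquad\xi_4=\tfrac12+\tfrac12\xi_3^2.$$
Here $x^*=1$, and $\phi=1$ is a weight. At $x=0$,
$$v=\big(1,1-\kappa,\tfrac12,\tfrac12\big),\quad Lv=\big(0,0,\mu,\tfrac14\big),\quad L^2v=\big(0,0,0,\tfrac\mu2\big),\quad L^3v=0.$$
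So the last coordinate of $x^*-J_\alpha(0)$ is $3/8-\alpha\mu/4$. With (i) this gives $E_1\ge q$, and Theorem 2 gives $E_1\le q$.

(iii) We have $q(\alpha,p)=1/(2+p)$ exactly when $\alpha\ge\alpha_p$. Use Theorem 2 in that case and (ii) otherwise. $\square$

Theorem 3 counts evaluation points, not linear solves. The restrictions on $\alpha$ and on the exponents in Theorem 1 are also necessary, in the following sense.

PROPOSITION 1. (i) *For every real $\alpha\notin[0,1]$ there is a quadratic system of type* (A) *for which $0\le J_\alpha(0)\le x^*$ fails.*

(ii) *For every $\nu\in(1,2)$ and $\alpha\in[0,1]$ there is a finite system $x=f+Kx^\nu$, with $f>0$ and $K\ge0$, that has a regular positive solution but for which $F'(J_\alpha(f))$ is singular.*

*Proof.* (i) For $c>0$ take $\xi_1=1$, $\xi_2=1+c\xi_1^2$, $\xi_3=\xi_2^2$. The third coordinates of $J_\alpha(0)$ and $x^*$ are $1+2\alpha c$ and $(1+c)^2$. Choose $c$ large if $\alpha<0$ and small if $\alpha>1$.

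(ii) For $0<\varepsilon\le1$ take
$$\xi_1=1,\qquad\xi_2=\varepsilon+\xi_1^\nu,\qquad\xi_3=1+\tfrac18(\xi_2^\nu+\xi_3^\nu).$$
Since $N(1,2,2)\le(1,2,2)$, there is a solution $x^*\le(1,2,2)$, and $\rho(N'(x^*))\le1/2$. At $f=(1,\varepsilon,1)$ we have $v=(0,1,b)$ and $Lz=(0,0,c(\varepsilon^{\nu-2}z_2+bz_3))$, where
$$b=\frac{1+\varepsilon^\nu+\nu\varepsilon^{\nu-1}}{8-\nu}\le\frac23,\qquad c=\frac{\nu(\nu-1)}{8-\nu}\le\frac13.$$
The third coordinate of $J_\alpha(f)$ is
$$\zeta(\varepsilon)=1+b+\frac c2\big(\varepsilon^{\nu-2}+b^2\big)\Big(1+\frac{\alpha bc}{1-bc}\Big).$$
We have $\zeta(1)\le83/42<2$, while $\zeta(\varepsilon)\to\infty$ as $\varepsilon\to0$. So the determinant $\det F'(J_\alpha(f))=1-\nu\zeta(\varepsilon)^{\nu-1}/8$ vanishes for some $\varepsilon$. $\square$

The system in (i) has $a_0\ge2c$ at $x_0=0$. So Theorems 1 and 2 cover equations with arbitrarily large $a_0$.

### 4. Numerical examples

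Both examples are taken from [13], with $p=1/2$ and $x_0=f=1$. Here $q(\alpha,1/2)=2/5$ for every $\alpha$.

*Example 1.* Let $G(s,t)=\min(s,t)(1-\max(s,t))$ and $l(z)=z^{5/2}+z^3$. For $\lambda>0$ consider
$$x(s)=1+\lambda\int_0^1G(s,t)\,l(x(t))\,dt.\tag{14}$$
The value $\lambda=1/3$ is treated in [13]. We show that (14) is solvable exactly for $\lambda\le\lambda^*$, where $0.74\le\lambda^*\le0.83$, and that
$$\|x^*-x_{\alpha,n}\|\le2.3\,(2/5)^n\qquad(0<\lambda\le\lambda^*,\ \ 0\le\alpha\le1,\ \ n\ge0).\tag{15}$$

*Solution.* Put $\bar x=1+\frac94s(1-s)$. Since $l(25/16)<6.87$, convexity gives $l(\bar x)\le2+4.87\cdot4s(1-s)$. The Green operator maps $1$ to $\frac12s(1-s)$, and it maps $4s(1-s)$ to a function bounded by $\frac5{12}s(1-s)$. Hence
$$N(\bar x)\le1+3.03\,\lambda\,s(1-s)\le\bar x\qquad(\lambda\le0.74).$$
Conversely, $l(z)\ge2z^{11/4}\ge12(z-1)$ for $z\ge1$. Testing $-x''=\lambda l(x)$ against $\sin\pi s$ shows that solvability forces $\lambda\le\pi^2/12<0.83$.

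Let (14) be solvable and put $e=x^*-1$. Since $\rho(N'(x^*))\le1$, Rayleigh's principle gives
$$\lambda\int l'(x^*)e^2\le\int(e')^2=\lambda\int l(x^*)e.$$
As $zl'(z)\ge\frac52l(z)$, we get $\int W(e)(e-\frac23)\le0$, where $W(r)=r\,l(1+r)/(1+r)$. The function $W$ is increasing, so $\int e\le2/3$. Since $e$ is concave, $\|e\|\le4/3$. The first integral of the differential equation now gives
$$\|e'\|^2\le2\lambda\int_1^{7/3}l(z)\,dz\le2\cdot0.83\cdot12.43<4.6^2.$$
In particular $e(s)\le4.6\min(s,1-s)$.

A solution for one $\lambda$ satisfies $N(x)\le x$ for all smaller $\lambda$. With the bound on $e'$ and the Arzelà–Ascoli theorem, this shows that the solvable values form an interval $(0,\lambda^*]$. At $\lambda^*$ the solution is singular, by the implicit function theorem.

We have $\rho(N'(x^*))>0$, because $N'(x^*)\sin\pi s$ dominates a positive multiple of $\sin\pi s$. The eigenfunction $\phi$ from (P3) is a concave weight. Since $x^*$ is symmetric about $1/2$, we may take $\phi$ symmetric with $\|\phi\|=1$. Then $\phi(s)\ge2\min(s,1-s)$, so $\|e\|_\phi\le2.3$. Theorem 2 gives (15).

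For comparison, the best constants at $x_0=1$ are
$$\beta=\sec\big(\tfrac12\sqrt{11\lambda/2}\big),\qquad\eta=\tfrac4{11}(\beta-1).$$
On any domain containing the closed ball of radius $\eta$ about $x_0$, we have $M\ge\lambda\,l''(1+\eta)/8$. For $0.7\le\lambda\le\lambda^*$ this gives $a_0\ge1.04\cdot1.79\cdot0.29>1/2$. On this range both the condition of [13] and Kantorovich's condition fail in the sup-norm, while (15) holds.

*Example 2.* For $\lambda>0$ consider
$$x(s)=1+\lambda\int_0^1\frac s{s+t}\,x(t)^{5/2}\,dt.$$
The value $\lambda=1/10$ is treated in [13].

*Solution.* The kernel depends continuously on $s$ as an element of $L^1(0,1)$. So its integral operator $K$ is compact, and the equation is of type (A). As for (2), $x_0=1$ is the Newton point of $0$ and is admissible. Theorem 1 gives convergence for every $\alpha\in[0,1]$ and every $\lambda$ for which a nonnegative solution exists. Since $\|K1\|=\log2$, the constant $\bar x=5/3$ satisfies $N(\bar x)\le\bar x$ for $\lambda\le0.268$. All these values are therefore included.

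### 5. Conclusions

For integral equations of mixed type with nonnegative data and exponents at least $2$, the continuation method started at $0$ or $f$ converges to a nonnegative solution exactly when one exists. Under C3, its best one-step factor in the weighted norms is $q(\alpha,p)$. For $\alpha\ge\alpha_p$, no lower method has a smaller worst-case error after any number of steps.

The $n$-step bound $q(\alpha,p)^n$ is exact for $\alpha\ge\alpha_p$. It is also exact for $\alpha=0$, because on $x=(1+x^2)/2$ every step multiplies the error by $(3-\alpha)/8$. For $0<\alpha<\alpha_p$, which occurs only when $p>2/3$, we have shown only that the one-step factor is sharp. The exact $n$-step constant in that range is not determined here.
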